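# Fundamental Limits of Nonsmooth Optimization over a Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server minimizes a Lipschitz convex function over a bounded convex set in $\mathbb R^d$. It relies on $K$ clients, which encode one stochastic subgradient at a time and share $N$ uses of a Gaussian multiple access channel (MAC). For smooth functions, superposition on the channel is known to reduce the error by a factor of about $\sqrt K$. We study what becomes of this gain without smoothness.

Take $N\ge d$, and set the diameter, the gradient and noise bounds, and the signal-to-noise ratio to one. Suppose first that all clients are queried at the same point, as in the standard model. Up to logarithmic factors in the error and in the threshold, the min-max error is then $\sqrt{d/N}$ below $N=d^2$ and $\sqrt{d/(KN)}$ above it. Below the threshold, additional clients are nearly useless, even with exact subgradients, nonlinear codes and feedback.

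If each client can instead be queried at its own point, possibly outside the constraint set, we give an analog protocol with error $O(\sqrt{d/(KN)}+d/N)$. This is optimal up to a constant for every $N\ge Kd$, and it avoids the factor $d^{1/4}$ of randomized smoothing. We do not determine whether the term $d/N$ is optimal for smaller $N$.

## I. Introduction

In over-the-air optimization [3], [4], clients transmit simultaneously and the channel adds their gradients. The attraction is that more clients give a more accurate answer in the same number of channel uses. Jha [1] quantified this for smooth convex functions: at a fixed signal-to-noise ratio ($\mathtt{SNR}$), the error after many channel uses scales as $\sqrt{d/(KN)}$. The upper bounds in [1] contain a term proportional to the smoothness constant, so they say nothing about hinge losses, absolute deviations or maxima of affine functions. For such functions the single-client rate $\sqrt{d/N}$ is known [2]. In this paper we ask whether many clients improve it.

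The answer depends on how many *distinct points* the clients are queried at in one iteration. Call this number $M$; the model of [1] has $M=1$. Our first result is a lower bound of order $\sqrt{d/(MN)}$, valid while $MN$ is below $d^2$, both up to a logarithm. The number of clients enters only through that logarithm. For $M=1$ we also show that the full $\sqrt K$ gain appears, up to logarithms, once $N$ slightly exceeds $d^2$.

Our main upper bound removes this wait. Each client is queried at an independent Gaussian perturbation of the current point and sends one random projection of its subgradient. The error is $O(\sqrt{d/(KN)}+d/N)$. Thus $O(d/\varepsilon)$ channel uses give error $\varepsilon$ when $K\ge1/\varepsilon$. With a common query, about $d\min\{\varepsilon^{-2},d\}$ are necessary. Table I summarizes the results.

Two ideas drive the proofs. For the upper bound, Gaussian smoothing to accuracy $\varepsilon$ gives a Hessian whose largest eigenvalue can be of order $\sqrt d/\varepsilon$, but whose *average* eigenvalue is $O(1/\varepsilon)$. A method that moves in a random direction after every channel use is sensitive only to the average. For the lower bound, we use a maximum of independent random linear functions. We show that $O(\log d)$ extra bits per query keep these functions independent under the server's posterior. The server then cannot learn their sum much faster than by learning them one at a time.

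**Table I.** Min-max error divided by $DB$, up to constants, for $\sigma=B$, $\mathtt{SNR}=1$ and $N\ge d$ (notation of Section II). Here $\Lambda=\ln(2d(1+K))$, $\Lambda'=\ln(eKN)$, and $c>0$ is universal.

| Points per iteration | Range of $N$ | Lower bound | Upper bound |
|---|---|---|---|
| $1$ | $N\le cd^2/\Lambda$ | $\sqrt{d/(N\Lambda)}$ (Thm. III.4) | $\sqrt{d/N}$ (Eq. (4)) |
| $1$ | $N\ge4d^2\Lambda'$ | $\sqrt{d/(KN)}$ (Thm. III.3) | $\Lambda'^2\sqrt{d/(KN)}$ (Thm. V.1) |
| $M$ | $Md\le N\le cd^2/(M\Lambda)$ | $\sqrt{d/(MN\Lambda)}$ (Thm. III.4) | $\sqrt{d/(MN)}$ (Thm. IV.1) |
| $K$ | $N\ge Kd$ | $\sqrt{d/(KN)}$ (Thm. III.3) | $\sqrt{d/(KN)}$ (Thm. IV.1) |

The closest earlier upper bounds come from parallel optimization. Randomized smoothing [6] takes $O(d^{1/4}/\varepsilon)$ rounds, and the method of [7] takes $\tilde O(d^{1/3}\varepsilon^{-2/3})$. In high dimension, polynomially many queries per round cannot improve on $\varepsilon^{-2}$ rounds [7], [8]. If a round costs $d$ channel uses, these methods, subgradient descent and cutting planes together need about
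$$d\min\{\varepsilon^{-2},\ d^{1/3}\varepsilon^{-2/3},\ d\}$$
uses. Our $d/\varepsilon$ is smaller throughout $1/d\ll\varepsilon\ll1$. A count of $O(1/\varepsilon)$ rounds is known for clients that keep state and solve local subproblems [9], which the present model does not allow.

Our protocol combines randomized smoothing with accelerated directional search [10], [11]. The role of the Hessian trace in random search appears in [12], and the trace bound for Gaussian smoothing appears in [13]. The common-query protocol uses the observation of [14] that cutting planes tolerate isotropic noise, together with accuracy certificates [15].

On the converse side, the bounds in [1], [2], [5] rely on noisy oracles and vanish for exact gradients. For arbitrary one-bit queries to an exact oracle, [16] gives a superlinear but subquadratic bound in $d$. Quadratic bounds are known for coordinate and inner-product queries [17]. Near-quadratic bounds are known for function values [18], [19]. The last two works also use maxima of linear functions, and our use of a product posterior follows the same idea as [19]. The additional ingredient here is Lemma VI.2, which preserves the product structure at low cost when arbitrary functions of the subgradient are transmitted.

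Section II describes the model. Section III contains a general convergence bound and the lower bounds. Sections IV and V present the protocols with distinct and common queries. Proofs are in Section VI, and Section VII concludes.

## II. Setup

We follow [1], except that we drop smoothness and allow several query points per iteration. Throughout, $\|\cdot\|$ is the Euclidean norm, information is measured in nats, and $c,C$ are positive universal constants that may change between occurrences.

### A. Functions and gradient estimates

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most $D$. The server minimizes an unknown convex $f:\mathbb R^d\to\mathbb R$ over $\mathcal X$.

When queried at $x$, client $k\in[K]$ obtains a fresh independent sample $\hat g_k(x)$ whose law depends only on $k$ and $x$. For some $g(x)\in\partial f(x)$ and $0\le\sigma\le B$,
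$$\mathbb E\hat g_k(x)=g(x),\qquad \mathbb E\|\hat g_k(x)-g(x)\|^2\le\sigma^2,\qquad \|\hat g_k(x)\|\le B. \tag{1}$$
In particular, $f$ is $B$-Lipschitz. Let $\mathcal O$ be the class of functions and clients satisfying (1).

### B. Communication schemes and the multiple access channel

In iteration $t$, client $k$ maps its current sample and public randomness $U$ to a codeword $\varphi_{k,t}\in\mathbb R^\ell$. For every instance in $\mathcal O$ we require $\mathbb E\|\varphi_{k,t}\|^2\le\ell P$. The server receives
$$Y_t=\sum_{k=1}^K\varphi_{k,t}+Z_t,\qquad Z_t\sim\mathcal N(0,\sigma_z^2\mathbf I_\ell), \tag{2}$$
with independent noise in each iteration. Put $\mathtt{SNR}=KP/\sigma_z^2$.

As in [1], an encoder does not retain its earlier samples. Our lower bounds allow it to see all query points and all past channel outputs. Our encoders use neither.

### C. Over-the-air optimization over MAC

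Fix $M\in[K]$. In each of $T$ iterations, with $T\ell\le N$, the server chooses at most $M$ points of $\mathbb R^d$ and queries each client at one of them. At the end it outputs $\hat x\in\mathcal X$. The min-max error is
$$\mathcal E^*_M=\sup_{\mathcal X}\ \inf_{\text{protocols}}\ \sup_{\mathcal O}\ \Big(\mathbb Ef(\hat x)-\min_{\mathcal X}f\Big).$$

The protocols of Section IV query points outside $\mathcal X$. The common-query protocols behind (4) and Theorem V.1 do not. Our results for $M=1$ therefore also hold when queries are confined to $\mathcal X$, as they are in [1].

## III. Preliminaries and information theoretic lower bounds

### A. A benchmark from prior results

For $L$-smooth functions, [1, Theorem V.3] gives an analog protocol with error at most
$$\frac{\sqrt2D}{\sqrt{KN}}\sqrt{d\sigma^2+\frac{dB^2}{\mathtt{SNR}}}+\frac{dLD^2}{2N}. \tag{3}$$

Without smoothness, one can send a random projection in each channel use, as in [2]. With a fresh public $a\sim\mathcal N(0,\mathbf I_d)$, each client sends $\sqrt P\langle a,\hat g_k\rangle/B$. The estimate $aBY/(K\sqrt P)$ is unbiased and has second moment at most $(d+2)B^2+dB^2/(K\,\mathtt{SNR})$. Projected subgradient descent then gives
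$$\mathcal E_1^*\le DB\sqrt{\frac{3d}{N}\Big(1+\frac1{K\,\mathtt{SNR}}\Big)}. \tag{4}$$
This bound stops improving once $K\,\mathtt{SNR}\ge1$.

### B. A general convergence bound

Write $\bar g$ for the average of the $K$ samples in an iteration.

**Definition III.1.** A *$(p,\nu)$-sketch* consists of the numbers $y_j=\langle a_j,\bar g\rangle+e_j$, $j\in[p]$. The $a_j$ are standard Gaussian vectors known to the server, and the $e_j$ are centered with variance at most $\nu^2$. All $a_j$ and $e_j$ are mutually independent, and they are independent of the past, the current queries and the current samples.

Let $\Gamma_{\mathcal X}$ be the Euclidean projection onto $\mathcal X$, and let $h(x)=B\|x-\Gamma_{\mathcal X}(x)\|$.

> **Algorithm 1.** Choose $x_0=z_0\in\mathcal X$. Split the clients into $M$ groups of size at most $\lceil K/M\rceil$. For $t=1,\dots,N$:
>
> 1. Set $q_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$.
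> 2. Query group $i$ at $q_t+\rho W_{t,i}$, with independent $W_{t,i}\sim\mathcal N(0,\mathbf I_d)$. Let $\bar h_t$ be the average over clients of $\nabla h$ at their query points.
> 3. Obtain a $(p,\nu)$-sketch and form $G_t=\frac1p\sum_ja_j\big(y_j+\langle a_j,\bar h_t\rangle\big)$.
> 4. Set $x_t=q_t-\eta G_t$ and $z_t=z_{t-1}-\frac{\eta pt}{6d}G_t$.
>
> Output $\hat x=\Gamma_{\mathcal X}(x_N)$.

**Lemma III.2.** *Let $1\le p\le\sqrt d$ and $s^2=8B^2/M+\nu^2$. With*
$$\rho=\frac{8D\sqrt d}{pN},\qquad \eta=\min\Big\{\frac{2D}{5BN},\ \frac Ds\sqrt{\frac{6d}{pN^3}}\Big\},$$
*Algorithm 1 satisfies, for every instance in $\mathcal O$,*
$$\mathbb Ef(\hat x)-\min_{\mathcal X}f\le5Ds\sqrt{\frac d{pN}}+31DB\frac d{pN}.$$

### C. Lower bounds for over-the-air optimization

The first bound is essentially [1, Theorem III.3]. We include a short proof that also covers feedback and distinct queries.

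**Theorem III.3.** *For every $M\in[K]$,*
$$\mathcal E^*_M\ge cD\sigma\min\Big\{1,\sqrt{\frac d{KN\ln(1+\mathtt{SNR})}}\Big\}.$$

The second bound is caused by nonsmoothness.

**Theorem III.4.** *Let $\Lambda=\ln(2d(1+K\,\mathtt{SNR}))$. There is a universal $c>0$ such that, whenever $MN\Lambda\le cd^2$,*
$$\mathcal E^*_M\ge cDB\min\Big\{1,\sqrt{\frac d{MN\Lambda}}\Big\}.$$
*This holds even for $\sigma=0$.*

*Remark 1.* The proof also applies when the MAC is replaced by one noiseless bit per query. That bit may be any adaptively chosen function of the exact subgradient and function value. For $\varepsilon\le cDB$, every randomized algorithm then needs $\Omega\big(d\min\{d,(DB/\varepsilon)^2\}/\ln(2d)\big)$ queries to reach expected error $\varepsilon$ on the ball.

## IV. Communication schemes with distinct queries

### A. An analog scheme

Take $\ell=1$ and let each client send $\sqrt P\langle a,\hat g_k\rangle/B$, where $a$ is a fresh public standard Gaussian vector. The power constraint holds because $a$ is independent of $\hat g_k$. The number $BY/(K\sqrt P)$ is a $(1,\nu)$-sketch with $\nu^2=B^2/(K\,\mathtt{SNR})$. Lemma III.2 therefore gives our main upper bound.

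**Theorem IV.1.** *For all $N,K,\mathtt{SNR}$ and $M\in[K]$, Algorithm 1 with this scheme, and with queries allowed anywhere in $\mathbb R^d$, attains*
$$\mathcal E^*_M\le15DB\sqrt{\frac dN\Big(\frac1M+\frac1{K\,\mathtt{SNR}}\Big)}+31DB\frac dN.$$

*Remark 2.* Take $M=K$ and $\sigma=B$. Up to constants, the bound is (3) with $L=B/D$, although no smoothness is assumed. For $\mathtt{SNR}\le1$, $K\,\mathtt{SNR}\ge1$ and $N\ge Kd\,\mathtt{SNR}$, Theorem III.3 shows that
$$\mathcal E_K^*\asymp DB\sqrt{\frac d{KN\,\mathtt{SNR}}}$$
with universal constants.

*Remark 3.* The proof uses only $\|\hat g_k\|\le B$, independence, and $\frac1K\sum_k\mathbb E\hat g_k(x)\in\partial f(x)$. It therefore covers clients that hold different local objectives with average $f$.

### B. A digital scheme

At high $\mathtt{SNR}$, several projections fit in one channel use. We pack them with the lattice encoding and amplitude modulation of [1]. Set
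$$R=\big\lceil2\sqrt{\ln(4KNd)}\big\rceil,\qquad w=2KR+1,\qquad p=\Big\lfloor\min\Big\{\sqrt d,\frac{\ln\mathtt{SNR}}{4\ln w}\Big\}\Big\rfloor.$$

*Encoding.* With independent public dithers $u_{k,j}\sim\mathtt{unif}[0,1)$, client $k$ computes
$$\mathtt Q_{k,j}=\lfloor\langle a_j,\hat g_k\rangle/B+u_{k,j}\rfloor,\qquad j\in[p],$$
and clips each value to $[-R,R]$. It sends $\sqrt P\,w^{-p}\sum_j(\mathtt Q_{k,j}+R)w^{j-1}$, which lies in $[0,\sqrt P]$.

*Decoding.* The server rounds $w^pY/\sqrt P$ to the nearest integer. If the rounding is correct, the base-$w$ digits are the sums $\sum_k(\mathtt Q_{k,j}+R)$. From these it forms
$$y_j=\frac BK\sum_k\Big(\mathtt Q_{k,j}-u_{k,j}+\frac12\Big).$$

**Theorem IV.2.** *If $p\ge1$, Algorithm 1 with this scheme, and with queries allowed anywhere in $\mathbb R^d$, attains*
$$\mathcal E^*_M\le15DB\sqrt{\frac d{MNp}}+32DB\frac d{Np}.$$

*Remark 4.* Suppose $M=K$, $\sigma=B$, $Np\ge Kd$ and $w^4\le\mathtt{SNR}\le w^{4\sqrt d}$. The bound is then within a factor $O(\sqrt{\ln w})$ of Theorem III.3. This is essentially the gap $\sqrt{\log K+\log\log N}$ that [1] obtains for smooth functions.

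## V. Performance of common-query schemes

For $M=1$, Theorem III.4 shows that (4) is nearly optimal until $N$ approaches $d^2$, provided $K\,\mathtt{SNR}\ge1$. We now show that the rate changes there.

Let $\Lambda'=\ln(eKN)$, $J=\lceil3d\Lambda'\rceil$ and $n=\lfloor N/(dJ)\rfloor$. The protocol has $J$ stages and starts from $\mathcal X_1=\mathcal X$.

*Gradient estimation.* Throughout stage $t$, all clients are queried at the centroid $x_t$ of $\mathcal X_t$. Draw a public, uniformly random orthonormal basis $u_1,\dots,u_d$. For each $j$, run $n$ iterations in which every client sends $\sqrt{dP}\langle u_j,\hat g_k\rangle/B$, using a fresh sample each time. The expected power is at most $P$. With $\bar Y_j$ the average of these $n$ outputs, set
$$G_t=\frac B{K\sqrt{dP}}\sum_j\bar Y_ju_j,\qquad \mathcal X_{t+1}=\{x\in\mathcal X_t:\langle G_t,x_t-x\rangle\ge0\}.$$

*Output.* Choose a probability vector $\lambda$ minimizing $\max_{x\in\mathcal X}\sum_t\lambda_t\langle G_t,x_t-x\rangle$, and output $\hat x=\sum_t\lambda_tx_t$. This protocol uses exact centroids, and we make no claim about its running time.

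**Theorem V.1.** *If $N\ge4d^2\Lambda'$, then*
$$\mathcal E_1^*\le\frac{C\Lambda'^2D}{\sqrt{KN}}\sqrt{d\Big(\sigma^2+\frac{B^2}{\mathtt{SNR}}+\frac{B^2}K\Big)}.$$

Combining (4) with Theorems III.3, III.4 and V.1 gives the following.

**Corollary V.2.** *Let $\sigma=B$, $N\ge d$ and $\kappa=K\min\{1,\mathtt{SNR}\}\ge1$. Up to factors polylogarithmic in $d,K,N$ and $1+\mathtt{SNR}$,*
$$\mathcal E_1^*\approx\begin{cases}DB\sqrt{d/N},&N\le cd^2/\Lambda,\\[2pt] DB\sqrt{d/(\kappa N)},&N\ge4d^2\Lambda'.\end{cases}$$

## VI. Proofs

### Difficult functions for the lower bounds

Let $\mathcal X$ be the ball of radius $D/2$ about the origin. Let $v=(v_1,\dots,v_m)$ consist of independent uniform elements of $\{\pm1/\sqrt d\}^d$, and put $\bar v=\frac1m\sum_iv_i$. Our difficult functions are multiples of $\langle\bar v,x\rangle$ and of $\max_i\langle v_i,x\rangle$.

In both proofs we give the server an enlarged transcript $H$ that determines its actual observations. Initially $H$ contains all the randomness of the protocol, and the output $\hat x$ is a function of the final $H$.

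**Lemma VI.1.** *Suppose $v_1,\dots,v_m$ are conditionally independent given $H$, and $I(v\wedge H)\le md/128$. Then*
$$\mathbb E\langle\bar v,\hat x\rangle\ge-\frac D{16\sqrt m}.$$

*Proof.* Put $\mu_i=\mathbb E[v_i\mid H]$. For $i\ne j$, conditional independence gives
$$\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle v_i,v_j\rangle=0.$$
For a uniform sign $\xi$, Pinsker's inequality gives $\mathbb E(\mathbb E[\xi\mid H])^2\le2I(\xi\wedge H)$. The $md$ signs in $v$ are independent, so their mutual informations with $H$ sum to at most $I(v\wedge H)$. Hence
$$\mathbb E\Big\|\sum_i\mu_i\Big\|^2=\sum_i\mathbb E\|\mu_i\|^2\le\frac2dI(v\wedge H)\le\frac m{64}.$$
Since $\mathbb E\langle\bar v,\hat x\rangle=\frac1m\mathbb E\langle\sum_i\mu_i,\hat x\rangle$ and $\|\hat x\|\le D/2$, the claim follows from Cauchy–Schwarz. ∎

We also use two standard facts.

- A product posterior stays a product after an observation whose likelihood, given the past, factors over the $v_i$.
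- Observing $X+Z$, with fresh $Z\sim\mathcal N(0,\tau^2\mathbf I_\ell)$, adds at most $\frac\ell2\ln\big(1+\mathbb E\|X\|^2/(\ell\tau^2)\big)$ to $I(v\wedge H)$. This follows from the maximum entropy property of the Gaussian.

### A. Proof of Theorem III.3

Let $f(x)=\sigma\langle\bar v,x\rangle$. Each sample is $\sigma v_i$ for a fresh uniform index $i$, so (1) holds.

In each iteration, reveal the $K$ indices, which are independent of $v$ and of the past. As in [1], split $Z_t$ into $K$ independent parts of variance $\sigma_z^2/K$, and reveal each codeword plus its own part. The likelihood of each such observation involves a single $v_i$, so the posterior remains a product. Moreover,
$$I(v\wedge H)\le I_0:=\tfrac12KN\ln(1+\mathtt{SNR}).$$

Take $m=\lceil128I_0/d\rceil$. We have $\mathbb E\|\bar v\|^2=1/m$ and $\mathbb E\|\bar v\|^4\le3/m^2$, so Hölder's inequality gives $\mathbb E\|\bar v\|\ge1/\sqrt{3m}$. Thus $\mathbb E\min_{\mathcal X}f\le-\sigma D/(8\sqrt m)$. By Lemma VI.1, the error averaged over $v$ is at least $\sigma D/(16\sqrt m)$. ∎

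### B. Proof of Theorem III.4

For a maximum of linear functions, the index of the returned vector depends on all the $v_i$. Revealing that index alone would destroy their independence. The next lemma supplies a short certificate that restores it.

**Lemma VI.2.** *Let $m\ge2$, and let $W_1,\dots,W_m$ be independent with pairwise disjoint supports in $\{0,\dots,2^b-1\}$. There is a function $\mathsf C$ of $(W_1,\dots,W_m)$ such that:*

1. *$\mathsf C$ determines $\arg\max_iW_i$;*
2. *every level set of $\mathsf C$ is a product set;*
3. *the entropy of $\mathsf C$ is at most $2\ln(m^2b)$.*

*Proof.* Let $u$ be the smallest dyadic interval containing the two largest values, and let $u^-$ and $u^+$ be its lower and upper halves. Exactly one variable, say $W_i$, lies in $u^+$, and it is the maximum. Let $j$ be the smallest index with $W_j\in u^-$. Put $\mathsf C=(u,i,j)$.

The event $\mathsf C=(u,i,j)$ is exactly the conjunction of the following conditions:

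- $W_i\in u^+$ and $W_j\in u^-$;
- $W_l<\min u^-$ for $l<j$, $l\ne i$;
- $W_l\le\max u^-$ for $l>j$, $l\ne i$.

This proves the first two claims.

The probability $\pi_{u,i,j}$ of this event is at most $\mathbb P(W_i\in u)\mathbb P(W_j\in u)$. There are $b$ possible lengths for $u$, and the intervals of one length are disjoint. For fixed $i$, $j$ and length, Cauchy–Schwarz therefore gives $\sum_u\sqrt{\pi_{u,i,j}}\le1$. By Jensen's inequality, the entropy is at most
$$2\ln\sum_{u,i,j}\sqrt{\pi_{u,i,j}}\le2\ln(m^2b).\qquad∎$$

*The instance.* Put $I_0=6MN\Lambda$ and $m=\max\{2,\lceil128I_0/d\rceil\}$. Since $MN\Lambda\ge\ln2$, the hypothesis $MN\Lambda\le cd^2$ forces $d$ to be large when $c$ is small. We can therefore ensure $m\le c_0d$ for any prescribed universal $c_0\le1$. Let
$$f(x)=B\max_{i\in[m]}\langle v_i,x\rangle.$$
A client queried at $x$ obtains $Bv_{i(x)}$, where $i(x)$ is the smallest maximizing index. This satisfies (1) with $\sigma=0$.

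*The enlarged transcript.* Suppose the posterior is a product at the start of an iteration. The query points and the assignment of clients to them are determined by the transcript so far.

For a query point $x$, order the pairs $(\langle v',x\rangle,-i)$ lexicographically, over $v'\in\{\pm1/\sqrt d\}^d$ and $i\in[m]$. There are at most $m2^d\le2^{2d}$ distinct pairs. Let $W_i$ be the rank of $(\langle v_i,x\rangle,-i)$. Under the posterior, Lemma VI.2 applies with $b=2d$.

Reveal the certificate. It determines $i(x)$, preserves the product structure, and adds at most $2\ln(2d^3)\le6\ln(2d)$ to $I(v\wedge H)$. Do this for each query point in turn.

Next, for $r\in[M]$, let $X_r$ be the sum of the codewords of the clients assigned to the $r$th point, with $X_r=0$ if there are none. Given the transcript, $X_r$ is a function of a single $v_i$ whose index is known. Split $Z_t$ into $M$ independent parts $Z_{t,r}$ of variance $\sigma_z^2/M$, and reveal each $X_r+Z_{t,r}$. These observations determine $Y_t$ and preserve the product structure.

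By Cauchy–Schwarz,
$$\sum_r\mathbb E\|X_r\|^2\le K\sum_k\mathbb E\|\varphi_{k,t}\|^2\le K^2\ell P.$$
By concavity of the logarithm, the $M$ observations add at most $\frac{M\ell}2\ln(1+K\,\mathtt{SNR})$ to the information. Summing over iterations, and using $T\le T\ell\le N$,
$$I(v\wedge H)\le6MN\ln(2d)+\tfrac12MN\ln(1+K\,\mathtt{SNR})\le I_0.$$
Since $f(x)\ge B\langle\bar v,x\rangle$, Lemma VI.1 gives
$$\mathbb Ef(\hat x)\ge-\frac{DB}{16\sqrt m}. \tag{5}$$

*The minimum value.* A $d\times m$ matrix of independent signs has least singular value at least $\sqrt d-C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ [20, Theorem 4.6.1]. For small $c_0$, the matrix with columns $v_i$ therefore has least singular value at least $1/2$ with probability at least $1/2$.

On this event, the equations $\langle v_i,x\rangle=-D/(4\sqrt m)$, $i\in[m]$, have a solution of norm at most $D/2$. Off this event, $\min_{\mathcal X}f\le f(0)=0$. Hence $\mathbb E\min_{\mathcal X}f\le-DB/(8\sqrt m)$. Together with (5), the average error is at least $DB/(16\sqrt m)$, which proves the theorem.

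For Remark 1, note that $f(x)=\langle Bv_{i(x)},x\rangle$. Once the certificate is revealed, the answer bit depends on a single $v_i$ and adds at most $\ln2$ to the information. The same argument applies to $T$ queries with $I_0=7T\ln(2d)$. ∎

### C. Proof of Lemma III.2

*Smoothing.* Let $x^*$ minimize $f$ over $\mathcal X$. The function $\phi=f+h$ is convex and $2B$-Lipschitz, and $f(\Gamma_{\mathcal X}(x))\le\phi(x)$ for all $x$. With $W$ a standard Gaussian vector, put $F(x)=\mathbb E\phi(x+\rho W)$. Then $F$ is smooth and convex, and $\phi\le F\le\phi+2B\rho\sqrt d$. Consequently,
$$f(\hat x)-f(x^*)\le F(x_N)-F(x^*)+2B\rho\sqrt d. \tag{6}$$

Gaussian integration by parts gives $\nabla^2F(x)=\rho^{-1}\mathbb E[\nabla\phi(x+\rho W)W^\top]$. With $L_\rho=2B/\rho$, it follows that
$$0\preceq\nabla^2F\preceq L_\rho\mathbf I_d,\qquad \operatorname{tr}\nabla^2F\le L_\rho\sqrt d. \tag{7}$$
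The trace bound is a factor $\sqrt d$ smaller than the first bound alone would give.

*Moments of the estimate.* Fix $t$, condition on the past, and drop the subscript $t$. Put $V=\bar g+\bar h$. Convex functions are differentiable almost everywhere, so $\mathbb EV=\nabla F(q)$.

The vector $V$ is a weighted average of $M$ independent group averages. Each has norm at most $2B$ and weight at most $2/M$. Hence $\mathbb E\|V-\nabla F(q)\|^2\le8B^2/M$, and
$$S:=\mathbb E\|V\|^2+\nu^2\le\|\nabla F(q)\|^2+s^2. \tag{8}$$
We have $G=\frac1p\sum_ja_jy_j'$, where $y_j'=\langle a_j,V\rangle+e_j$. The Gaussian fourth-moment formula gives
$$\mathbb EG=\nabla F(q),\qquad \mathbb E\|G\|^2\le\Big(1+\frac{d+1}p\Big)S\le\frac{3d}pS. \tag{9}$$

*Descent.* We claim that
$$\mathbb EF(q-\eta G)\le F(q)-\eta\|\nabla F(q)\|^2+\tfrac12\eta S. \tag{10}$$

Consider the convex function $r(u)=F(q+u)-F(q)-\langle\nabla F(q),u\rangle$. By (7), $r(u)\le L_\rho\|u\|^2/2$. Also by (7), the function $r(u)-L_\rho\|u\|^2/(2\sqrt d)$ has nonpositive Laplacian. Its average over any sphere about the origin is therefore at most its value at the origin, which is zero. Thus
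$$\mathbb Er(u)\le\frac{L_\rho}{2\sqrt d}\,\mathbb E\|u\|^2\quad\text{whenever }u\text{ has a rotation-invariant law.} \tag{11}$$

To use (11), we split $G$ into a rotation-invariant part and a small remainder. Let $\omega=V/\|V\|$, or any unit vector if $V=0$. With fresh independent standard normal variables $\gamma_j$, define
$$\tilde a_j=a_j+(\gamma_j-\langle a_j,\omega\rangle)\omega,\qquad G'=\frac1p\sum_j\tilde a_jy_j',\qquad G''=G-G'.$$
Given $V$, the $y_j'$ depend on the $a_j$ only through $\langle a_j,\omega\rangle$. So the $\tilde a_j$ are independent standard Gaussian vectors, independent of $(y_j')_j$. Hence $G'$ is rotation invariant and $\mathbb E\|G'\|^2\le dS/p$. By Jensen's inequality,
$$\mathbb E\|G''\|^2\le\frac1p\sum_j\mathbb E\big[(\langle a_j,\omega\rangle-\gamma_j)^2y_j'^2\big]\le4\mathbb E\|V\|^2+2\nu^2\le4S.$$

Using convexity of $r$, the two bounds on $r$, and $p\le\sqrt d$,
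$$\mathbb Er(-\eta G)\le\tfrac12\mathbb Er(-2\eta G')+\tfrac12\mathbb Er(-2\eta G'')\le\eta^2L_\rho S\Big(\frac{\sqrt d}p+4\Big)\le\frac{5\eta^2L_\rho\sqrt d}pS.$$
Our parameters satisfy $\eta\le2D/(5BN)=p/(10L_\rho\sqrt d)$. The last expression is thus at most $\eta S/2$, which proves (10).

*Acceleration.* Put $\alpha_t=\eta pt/(6d)$ and $A_t=\sum_{i\le t}\alpha_i$. Then
$$A_tq_t=A_{t-1}x_{t-1}+\alpha_tz_{t-1},\qquad \frac{3d}p\alpha_t^2\le\eta A_t.$$
Define $\Psi_t=A_t(F(x_t)-F(x^*))+\frac12\|z_t-x^*\|^2$. Convexity of $F$ gives
$$A_t(F(q_t)-F(x^*))\le A_{t-1}(F(x_{t-1})-F(x^*))+\alpha_t\langle\nabla F(q_t),z_{t-1}-x^*\rangle.$$
By (9), conditionally on the past,
$$\tfrac12\mathbb E\|z_t-x^*\|^2\le\tfrac12\|z_{t-1}-x^*\|^2-\alpha_t\langle\nabla F(q_t),z_{t-1}-x^*\rangle+\tfrac12\eta A_tS.$$
Add these two inequalities to $A_t$ times (10), and apply (8):
$$\mathbb E[\Psi_t\mid\text{past}]\le\Psi_{t-1}+\eta A_t\big(S-\|\nabla F(q_t)\|^2\big)\le\Psi_{t-1}+\eta A_ts^2.$$
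Since $\Psi_0\le D^2/2$ and $A_N\ge\eta pN^2/(12d)$,
$$\mathbb EF(x_N)-F(x^*)\le\frac{6dD^2}{\eta pN^2}+N\eta s^2\le15DB\frac d{pN}+2Ds\sqrt{\frac{6d}{pN}}.$$
Finally, $2B\rho\sqrt d=16DBd/(pN)$, and (6) completes the proof. ∎

### D. Proof of Theorem IV.2

Consider an ideal run with no clipping and no rounding errors. Whatever the inputs to the quantizers, the errors
$$\mathtt Q_{k,j}-u_{k,j}+\tfrac12-\langle a_j,\hat g_k\rangle/B$$
are independent and uniform on an interval of length one centered at zero. The ideal run therefore supplies $(p,\nu)$-sketches with $\nu^2=B^2/(12K)$. Lemma III.2 applies with $s\le3B/\sqrt M$.

Couple the actual run to the ideal one. We have $\mathtt{SNR}\ge w^{4p}\ge4KR^2w^{2p}$, so rounding is correct whenever $|Z_t|<R\sigma_z$. Clipping has no effect when $|\langle a_j,\hat g_k\rangle|\le RB$. By Gaussian tail bounds, the two runs differ with probability at most
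$$2N(Kp+1)e^{-R^2/2}\le1/N.$$
The error never exceeds $DB$, so this event contributes at most $DB/N\le DBd/(pN)$. ∎

### E. Proof of Theorem V.1

Since $J\le4d\Lambda'$, the hypothesis gives $dJ\le N$ and $n\ge1$. It follows that $nd\ge N/(8d\Lambda')$. Put
$$\zeta_t=G_t-g(x_t),\qquad \bar\sigma^2=\sigma^2+B^2/\mathtt{SNR}+B^2/K,\qquad \beta=2\Lambda'.$$

*Noise in one direction.* Condition on the stages before $t$, and fix a unit vector $e$. The channel contributes to $\langle\zeta_t,e\rangle$ a centered Gaussian of variance $B^2/(ndK\,\mathtt{SNR})$. The samples contribute
$$X=\frac1{nK}\sum_{j\le d}\sum_{i\le n}\sum_{k\le K}\langle u_j,e\rangle\langle u_j,\hat g_{j,i,k}-g(x_t)\rangle,$$
where $\hat g_{j,i,k}$ is client $k$'s sample in the $i$th iteration for $u_j$.

Let $\mu=\max_j|\langle u_j,e\rangle|$. Given the basis, the summands are independent, centered and bounded by $2B\mu/(nK)$. Each client's covariance is fixed during the stage and has trace at most $\sigma^2$, so the total variance is at most $\mu^2\sigma^2/(nK)$. The moment form of Bernstein's inequality gives
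$$\big(\mathbb E[|X|^\beta\mid u_1,\dots,u_d]\big)^{1/\beta}\le C\mu\Big(\sigma\sqrt{\frac\beta{nK}}+\frac{B\beta}{nK}\Big).$$
A coordinate of a uniform unit vector has $L^\beta$ norm at most $C\sqrt{\beta/d}$. Since $d^{1/\beta}\le C$, the same bound holds for $\mu$. Therefore
$$\big(\mathbb E|\langle\zeta_t,e\rangle|^\beta\big)^{1/\beta}\le\tau:=\frac{C\beta^{3/2}\bar\sigma}{\sqrt{ndK}}\le C\Lambda'^2\bar\sigma\sqrt{\frac d{KN}}. \tag{12}$$

*The certificate.* Put $G_{\max}=\max_t\|G_t\|$ and
$$\theta=\max_{x\in\mathcal X}\min_t\langle G_t,x_t-x\rangle.$$
By the minimax theorem, $\theta$ is also the value attained by $\lambda$.

Suppose $\theta>0$, with the maximum attained at $x'$, and put $\delta=\theta/(DG_{\max})\le1$. Every point of $x'+\delta(\mathcal X-x')$ lies in $\mathcal X$ and satisfies all $J$ cuts.

By Grünbaum's theorem [21], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Each $G_t$ is almost surely nonzero, so $\delta^d\le(1-1/e)^J$. Thus, whatever the sign of $\theta$,
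$$\theta\le DG_{\max}e^{-J/(3d)}\le\frac{DG_{\max}}{KN}.$$
Applying (12) to each coordinate gives $\mathbb EG_{\max}\le B+\sqrt{dJ}\,\tau\le B+\sqrt N\,\tau$. Hence $\mathbb E\theta\le DB/(KN)+D\tau$.

*The error.* Let $x^*$ minimize $f$ over $\mathcal X$. By convexity,
$$f(\hat x)-f(x^*)\le\sum_t\lambda_t\langle g(x_t),x_t-x^*\rangle\le\theta+\max_t|\langle\zeta_t,x_t-x^*\rangle|.$$
The vector $x_t-x^*$ is determined before stage $t$. By (12), the last maximum has expectation at most $J^{1/\beta}D\tau\le CD\tau$. Since $B/(KN)\le\bar\sigma\sqrt{d/(KN)}$, the theorem follows. ∎

## VII. Conclusion

For nonsmooth functions, the value of over-the-air averaging depends on where the clients are queried. With a common query, we determined the min-max rate up to logarithmic factors, outside a logarithmic window around $N=d^2$ and under the assumptions of Corollary V.2. The $\sqrt K$ gain is absent below that window and present above it. With distinct queries, which may leave the constraint set, an analog scheme obtains the gain from $N=Kd$ onward.

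The main case left open is that of distinct queries with $d\ll N\ll\min\{Kd,d^2\}$ at constant $\mathtt{SNR}$. There our upper bound is of order $d/N$, while our lower bound is of order $\sqrt{d/(KN)}$.
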